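# A Long-Step Barrier Method for Convex Quadratic Programming with a Quasi-Polynomial Iteration Bound Independent of the Input Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic logarithmic barrier method that solves exactly any convex quadratic program with integer data, $n$ nonnegative variables, and at most $n$ linear equality constraints. The method treats a series of centering problems by damped Newton steps, and chooses their scalings by a recursion adapted from algorithms for games on graphs. It needs $n^{O(\log n)}$ Newton iterations, whatever the input length $L$. A simpler variant needs $n^{O(\log(2/\varepsilon))}L^{\varepsilon}$ iterations for every $\varepsilon\in(0,1]$. This is below the classical bound $O(\sqrt nL)$ once $L$ exceeds a large fixed power of $n$. The same bounds hold for the number of arithmetic operations, if extracting a binary exponent and forming a power of two count as single operations. All numbers generated have polynomial length.

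**Key Words.** Convex quadratic programming, Interior-point method, Logarithmic barrier function, Quasi-polynomial algorithm.

## 1. Introduction

The classical iteration bounds of interior-point methods for linear programming (LP) and convex quadratic programming (QP) have two factors: a power of the number $n$ of variables, and the input length $L$. Anstreicher, den Hertog, Roos, and Terlaky [6] proved such bounds for the long-step barrier method for QP. They obtained $O(nL)$ iterations when the barrier parameter is reduced by a constant factor, and $O(\sqrt nL)$ for smaller reductions.

Much later work concerns the first factor. Peng *et al.* [21] and Ai and Zhang [1] brought long-step methods down to, or close to, $O(\sqrt nL)$. For LP, Lee and Sidford [15] replaced $n$ by the rank of the constraint matrix, up to logarithmic factors. Vladu [27] reached the exponent $1/3$ for nonnegatively constrained QP with an M-matrix. The long-step LP method of Jiang *et al.* [13] recenters with one matrix inversion and a randomized fixed-point iteration. In all these methods the work needed for an exact solution grows at least linearly with $L$.

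Less is known about the second factor. Tardos [25] and Vavasis and Ye [26] for LP, and Granot and Skorin-Kapov [12] for strictly convex QP, removed the dependence on the right-hand side and the linear costs, but not on the matrices. The general bounds we know that are free of $L$ are either exponential, as in the interior-point method of Allamigeon *et al.* [4], or subexponential and randomized. The latter, of the form $2^{O(\sqrt{n\log n})}$, are due to Kalai [14], Matoušek *et al.* [18], and Gärtner [11]. Methods that follow a central path can need exponentially many iterations when $L$ is large [3], [5].

In this paper we show that convex QP with integer data and at most $n$ equality constraints can be solved exactly in $n^{O(\log n)}$ Newton iterations (Theorem 2). On the way we obtain the bound $n^{O(\log(2/\varepsilon))}L^\varepsilon$ (Theorem 1). To our knowledge, neither bound was known, even for LP. The gain is for long inputs. For short inputs $O(\sqrt nL)$ remains the better bound.

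Our method does not follow a central path, and has three parts.

- One centering problem identifies the status of the largest coordinates of the solution, under any prescribed scaling.
- A recursion combines such answers to find an optimal basis. Its cost depends on the data only through the number of bits in the *exponents* of the coordinates of the solution.
- The exponents of all minors of the data are nearly signed sums of polynomially many of them. The algorithm collects such generators from its own failures, and uses them to replace the exponents by integers with $n^{O(1)}$ bits.

Several ingredients are borrowed. A recursion in which all calls but one have reduced precision was introduced by Parys [20] for parity games. Quasi-polynomial algorithms for discounted stochastic games, and hence for mean-payoff games, were announced in 2026 by OpenAI and by Soleymani and Farina; see [17, Section 1.2]. Our procedure SPLIT uses two mass vectors, two passes of cheaper calls, one call at half the depth, and a reweighting. This plan follows what we recall of the OpenAI algorithm for mean-payoff games, and we claim no originality for it. As we have not consulted those manuscripts, we prove everything we need about it. A transfer in the opposite direction, from LP to games, appears in [2].

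Bounding coordinates relative to the largest one and then rescaling is the idea of Chubanov's method [7]. Shifted barriers were analysed by Freund [10]. Lemma 7 is the decomposition of Frank and Tardos [9], applied to exponents, and Lemma 3 is a Siegel-type pigeonhole argument with a role like that of Goemans' lemma in [22]. Our contributions are the centering problem that makes the recursion applicable to QP, and the removal of $L$.

Section 2 treats basic solutions, and Section 3 the barrier function and its nearly centered points. The algorithm is stated in Section 4 and analysed in Section 5. Section 6 contains some remarks.

NOTATION. We write $e$ for the all-one vector and $e_P$ for the indicator vector of a set $P$. For a vector $\alpha$ we put $\alpha(P)=\sum_{i\in P}\alpha_i$. The symbol $\log$ is the binary logarithm, taken coordinatewise, with $\log0=-\infty$. The Euclidean norm is $\|\cdot\|$, and $\|p\|_H^2=p^THp$. A positive definite matrix need not be symmetric.

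## 2. Properties of the Basic Solutions

The problem is

$$\text{(QP)}\qquad \min\{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\},$$

where $Q$ is symmetric and positive semidefinite, and $A$ is $m\times n$ with $m\le n$ and $n\ge2$. The data are integers of total length $L\ge n$. We do not assume that the feasible set is bounded or has an interior point.

An *operation* is an addition, subtraction, multiplication, division or comparison of rationals, or one of the maps

$$t\mapsto\lfloor\log t\rfloor,\qquad t\mapsto2^{\lfloor t\rfloor}.\tag{1}$$

A rational is *short* if its length in lowest terms is $n^{O(1)}L$. Gaussian elimination on a matrix of order $O(n)$ with short entries generates only short numbers.

The problem $\mathrm{LCP}(M,h)$ asks for $v,w$ with

$$w=Mv+h,\qquad v,w\ge0,\qquad v^Tw=0.$$

The optimality conditions of (QP) form $\mathrm{LCP}(M_0,h)$, of order $\nu=n+2m\le3n$, where

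$$M_0=\begin{pmatrix}Q&-A^T&A^T\\A&0&0\\-A&0&0\end{pmatrix},\qquad h=\begin{pmatrix}c\\-b\\b\end{pmatrix},$$

and $x$ consists of the first $n$ coordinates of $v$. The matrix $M_0$ is positive semidefinite. Let $U$ be the maximum of $1$ and the absolute values of the data, and put

$$\Gamma=\nu!\,(U+1)^\nu,\qquad M=M_0+\Gamma^{-1}I.$$

Then $M$ is positive definite. An LCP with a positive definite matrix has exactly one solution [8, Section 3.1].

For $B\subseteq\{1,\dots,\nu\}$, the *basic solution* $(v^B,w^B)$ is defined by $w=Mv+h$, $w_j=0$ for $j\in B$, and $v_j=0$ for $j\notin B$. We call $B$ *optimal* if this vector is nonnegative. We have $\det M_{BB}>0$, with value $1$ for empty $B$. By Cramer's rule, each nonzero coordinate of

$$\det(M_{BB})\,(v^B,w^B)\tag{2}$$

is, up to sign, a minor of the matrix $(M\ \ h)$.

A minor of $(M_0+tI\ \ h)$ is an integer polynomial in $t$ of degree at most $\nu$. The absolute values of its coefficients sum to at most $\Gamma$. Hence every nonzero minor of $(M\ \ h)$ has absolute value in

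$$[\Gamma^{-\nu},\Gamma],\qquad\text{where }(\nu+1)\log\Gamma=O(n^2L).\tag{3}$$

The first lemma is the usual regularization argument.

LEMMA 1. *Given an optimal set $B$, we can find an exact optimal solution of* (QP), *or conclude that none exists, with $n^{O(1)}$ operations on short numbers.*

PROOF. Let $(v(t),w(t))$ be the basic solution of $B$ for the matrix $M_0+tI$. On $0<t\le1/\Gamma$, the lowest-order term of any nonzero polynomial of the above kind exceeds the sum of the others in absolute value. So no minor changes sign on this interval, and $(v(t),w(t))$ solves $\mathrm{LCP}(M_0+tI,h)$ throughout. If $v(t)$ has a finite limit as $t\downarrow0$, the limit solves $\mathrm{LCP}(M_0,h)$.

Conversely, let $(\hat v,\hat w)$ solve $\mathrm{LCP}(M_0,h)$. Then

$$0\ge(v(t)-\hat v)^T(w(t)-\hat w)\ge t\,(v(t)-\hat v)^Tv(t),$$

so $\|v(t)\|\le\|\hat v\|$. A bounded rational function has a finite limit. To decide whether the limit exists, and to compute it, find the numerators and the denominator of $v(t)$ by interpolation and compare their lowest-order terms. □

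We also need subproblems, which are the faces of the cube of Stickney and Watson [24]. A *subproblem* is a pair $(k,C)$ with $0\le k\le\nu$ and $C\subseteq\{k+1,\dots,\nu\}$. A set $B$ is *optimal for* $(k,C)$ if $B\cap\{k+1,\dots,\nu\}=C$ and $v_j^B,w_j^B\ge0$ for all $j\le k$. The full problem is $(\nu,\emptyset)$. For $k\ge1$, the *children* of $(k,C)$ are $(k-1,C)$ and $(k-1,C\cup\{k\})$.

Put $w_j=0$ for $j\in C$ and $v_j=0$ for the other $j>k$, and eliminate $v_C$. This turns $(k,C)$ into a problem $\mathrm{LCP}(\bar M,\bar h)$ in the first $k$ pairs of variables.

LEMMA 2. *Let $k\ge1$. The matrix $\bar M$ is positive definite. If $B_0$ and $B_1$ are optimal for the two children of $(k,C)$, then one of them is optimal for $(k,C)$.*

PROOF. Extend $\bar v\in\mathbb R^k$ to a vector $v$ that vanishes outside $\{1,\dots,k\}\cup C$ and satisfies $(Mv)_C=0$. Then $\bar v^T\bar M\bar v=v^TMv$, which gives the first claim. Consequently each subproblem has an optimal set, and all its optimal sets have the same basic solution. An optimal set for $(k,C)$ is optimal for one of the children, so it shares its basic solution with $B_0$ or $B_1$. □

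There are exponentially many minors, but their orders of magnitude are strongly dependent. Put $K=\nu(\nu+1)$, and let $r_0$ be the least positive integer with

$$2^{r_0}>K(r_0+1)^{K+1}.$$

Then $r_0=O(n^2\log n)$.

LEMMA 3. *Let $t_1,\dots,t_{r_0}$ be nonzero minors of $(M\ \ h)$. There is a nonzero $\epsilon\in\{-1,0,1\}^{r_0}$ such that*

$$\Big|\sum_i\epsilon_i\log|t_i|\Big|\le r_0.$$

PROOF. Write $r=r_0$, and regard the $K$ entries of the matrix as indeterminates. Each $t_i$ is then a multilinear polynomial with at most $\nu!$ terms and coefficients $\pm1$. For $S\subseteq\{1,\dots,r\}$ let $t_S=\prod_{i\in S}t_i$.

Consider the sums $\sum_{S\in\mathcal F}t_S$, where $\mathcal F$ runs through all $2^{2^r}$ families of subsets. Each sum has degree at most $r$ in every indeterminate, and integer coefficients of absolute value at most $(2\,\nu!)^r\le2^{Kr}$. So there are $(r+1)^K$ possible monomials, and at most $2^{K(r+1)}$ values for each coefficient. By the choice of $r$, two families give the same polynomial. Hence $\sum_Sa_St_S=0$ identically, with $a_S\in\{-1,0,1\}$ not all zero.

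Now substitute the actual entries. No $t_S$ vanishes, so the relation has at least two nonzero terms. If $S$ and $S'$ index the largest and second largest in absolute value, then $|t_{S'}|\le|t_S|\le2^r|t_{S'}|$. Take $\epsilon=e_S-e_{S'}$. □

## 3. Properties Near the Center

Fix a subproblem $(k,C)$. If $k=0$ or $\bar h=0$, then $C$ is optimal for it, so we exclude these cases. Let $(v^*,w^*)$ solve $\mathrm{LCP}(\bar M,\bar h)$, and put

$$N=2k,\qquad\zeta=(v^*,w^*),\qquad\zeta'=(w^*,v^*),\qquad\xi=\log\zeta,\qquad\eta=\log\zeta'.$$

The vectors $\zeta$ and $\zeta'$ are nonzero and have disjoint supports. We say that $P\subseteq\{1,\dots,N\}$ *separates* if it contains the support of $\zeta$ and misses that of $\zeta'$. In that case

$$B(P)=C\cup(P\cap\{1,\dots,k\})$$

is optimal for $(k,C)$.

Let $\phi\in(\mathbb R\cup\{-\infty\})^N$ have a finite coordinate. The *depth* of $i$ in $\phi$ is $\max_j\phi_j-\phi_i$, and $T(\phi,d)$ denotes the set of indices of depth at most $d$. Adding a multiple of $e$ to $\phi$ changes no depth.

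Let $z\in\mathbb Q^N$ be a *scaling vector*. For $u=(v,\tau)\in\mathbb R^{k+1}$ put $w=\bar Mv+\tau\bar h$. Define a matrix $E$, a symmetric matrix $J$, and shifted slacks $s$ by

$$(Eu)_i=2^{-\lfloor z_i\rfloor}(v,w)_i,\qquad u^TJu=-v^Tw,\qquad s=e+Eu.$$

Since $\bar h\ne0$, the matrix $E$ has independent columns. Our barrier function is

$$f(u)=\frac{e^Ts}{\mu}-\sum_{i=1}^N\ln s_i-\ln(u^TJu),\qquad\mu=256N^2,\tag{4}$$

on the domain where $s>0$, $\tau>0$, and $u^TJu>0$.

With $W=\frac12(\bar M+\bar M^T)$ we have

$$u^TJu=\tfrac14\tau^2\,\bar h^TW^{-1}\bar h-\|v+\tfrac12\tau W^{-1}\bar h\|_W^2.$$

So the last term of (4) is the standard barrier of a second-order cone, and $f$ is self-concordant. Its Hessian $H=H(u)$ is positive definite. We use the following standard facts [19, Sections 4.1 and 4.3]. If $\|\Delta\|_{H(u)}\le\frac12$, then $u+\Delta$ lies in the domain, and

$$f(u+\Delta)\le f(u)+\nabla f(u)^T\Delta+\|\Delta\|_{H(u)}^2,\tag{5}$$

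$$\tfrac12\|\cdot\|_{H(u)}\le\|\cdot\|_{H(u+\Delta)}\le2\|\cdot\|_{H(u)}.\tag{6}$$

The Newton direction is $p=-H^{-1}\nabla f(u)$. As in [6], we measure proximity to the center by $\|p\|_H$. The next lemma says that a nearly centered point classifies the largest scaled coordinates of both $\zeta$ and $\zeta'$.

LEMMA 4. *Suppose that $\|p\|_H\le\frac12$, and let $P=\{i:s_i>8N\}$. Then*

$$T(\xi-z,2)\subseteq P,\qquad T(\eta+z,2)\cap P=\emptyset.\tag{7}$$

PROOF. Positive definiteness gives

$$0\le(v-\tau v^*)^T(w-\tau w^*)=v^Tw-\tau\,\zeta'^T(v,w).$$

Since $v^Tw<0$ and $\tau>0$, it follows that

$$\zeta'^T(v,w)<0.\tag{8}$$

Put $a_i=2^{-\lfloor z_i\rfloor}\zeta_i$ and $a_i'=2^{\lfloor z_i\rfloor}\zeta_i'$. If $i\in T(\eta+z,2)$, then $a_i'\ge\|a'\|_\infty/8$. By (8),

$$a_i's_i\le a'^Ts=a'^Te+\zeta'^T(v,w)\le N\|a'\|_\infty.$$

Hence $s_i\le8N$, which proves the second claim.

For the first claim let $u^*=(v^*,1)$, so that $Eu^*=a$. Put $\rho_i=a_i/s_i$ for $1\le i\le N$, and $\rho_0=-\zeta'^T(v,w)/(u^TJu)$. All these numbers are nonnegative. Since $v^{*T}w^*=0$,

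$$f(u+tu^*)=f(u)+\frac{t\,e^Ta}{\mu}-\sum_{i=0}^N\ln(1+t\rho_i).$$

Differentiating at $t=0$, we find $\|u^*\|_H^2=\sum_i\rho_i^2$ and

$$\sum_{i=0}^N\rho_i-\frac{e^Ta}{\mu}=-\nabla f(u)^Tu^*=p^THu^*\le\tfrac12\|u^*\|_H\le\tfrac12\sum_{i=0}^N\rho_i.$$

Thus $a_i/s_i\le2N\|a\|_\infty/\mu$ for all $i$. If $i\in T(\xi-z,2)$, then $a_i\ge\|a\|_\infty/8$, and so $s_i\ge\mu/(16N)=16N$. □

To reach such a point in a number of steps independent of the data, we need a good starting point. Let

$$\gamma=\max_{u\ne0}\frac{u^TJu}{\|Eu\|^2}>0.$$

LEMMA 5. *With $n^{O(1)}$ operations we can find a point $u^0$ in the domain such that $f(u^0)-\inf f=O(N\log N)$.*

PROOF. The number $\gamma$ is a root of $\det(tE^TE-J)=\sum_i\chi_it^i$. This polynomial has degree $k+1\le N$, and we compute it by interpolation. At $t=\gamma$, its largest term in absolute value is at most $N$ times the second largest. So for some $i\ne j$ with $\chi_i\chi_j\ne0$, the number

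$$\psi_{ij}=\frac{\lfloor\log|\chi_j|\rfloor-\lfloor\log|\chi_i|\rfloor}{i-j}$$

is within $1+\log N$ of $\log\gamma$. Consequently one of the $O(N^2)$ candidates $t=2^{\lfloor\psi_{ij}\rfloor}/(2N)$ lies in $[\gamma/(8N^2),\gamma]$.

The matrix $tE^TE-J$ fails to be positive definite exactly when $t\le\gamma$. Take the largest candidate for which it fails. Symmetric Gaussian elimination yields $u^0\ne0$ with $u^{0T}Ju^0\ge t\|Eu^0\|^2>0$. The last coordinate of $u^0$ is nonzero, because $u^TJu\le0$ when $\tau=0$. Rescale $u^0$ so that this coordinate is positive and $\|Eu^0\|_\infty=\frac12$. Then $u^0$ is in the domain, $u^{0T}Ju^0\ge\gamma/(32N^2)$, and

$$f(u^0)\le-\ln\gamma+O(N).$$

For any $u$ in the domain put $\theta=N+e^Ts$. Then $s_i\le\theta$ and $\|Eu\|\le\theta$, so

$$f(u)\ge\frac{\theta-N}{\mu}-(N+2)\ln\theta-\ln\gamma\ge-\ln\gamma-O(N\log N).$$

The last step minimizes over $\theta>0$, the minimum being at $\theta=(N+2)\mu$. □

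LEMMA 6. *A set $P$ satisfying* (7) *can be found with $O(N\log N)$ Newton iterations and $n^{O(1)}$ operations. If $z$ is short and $\|z\|_\infty\le n^{O(1)}L$, then all numbers generated are short.*

PROOF. Start at $u^0$. While $\|p\|_H>\frac12$, multiply $p$ by a power of two so that its $H$-norm $t$ lies in $[\frac18,\frac14]$. Take this step, allowing a rounding error of $H$-norm at most $\frac1{100}$. By (5), the function $f$ decreases by at least

$$\tfrac12\big(t-\tfrac1{100}\big)-\big(t+\tfrac1{100}\big)^2>\tfrac1{30}.$$

By Lemma 5 we stop after $O(N\log N)$ steps, and Lemma 4 then gives $P$.

It remains to specify the rounding. By symmetric elimination and scaling with powers of two, compute a basis that is orthogonal for $H(u^0)$ and whose members have $H(u^0)$-norm in $[\frac12,1]$. By (6), the norms at $u^0$ and at the $i$th iterate differ by a factor of at most $2^i$. So the step from that iterate has coordinates of absolute value at most $2^i$ in this basis. Round them by bisection to multiples of $2^{-i}/(100N)$. The error has $H$-norm at most $\frac1{100}$.

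Every iterate is therefore $u^0$ plus a combination of the fixed basis vectors, with coefficients of $O(N\log N)$ bits. Under the stated condition on $z$, the matrices $E$ and $J$, the point $u^0$, and the basis are short. Hence so are all iterates and Newton systems. □

We denote the set computed in Lemma 6 by $\mathrm{CENTER}(z)$.

## 4. The Algorithm

CENTER classifies the coordinates of depth at most $2$. The following procedure extends the classification to a depth $d$, which is a power of two. It uses a subroutine TEST that maps scaling vectors to subsets of $\{1,\dots,N\}$, and two positive vectors $\alpha,\beta$ of *masses*.

**Procedure** $\mathrm{SPLIT}(z,d,\alpha,\beta)$

**begin**
&emsp;**if** $\alpha_i\beta_i>1$ for all $i$ **then return** $\{i:\alpha_i\le1\}$;
&emsp;**if** $d\le1$ **then return** $\mathrm{TEST}(z)$;
&emsp;$y:=z$; $\delta:=d/32$;
&emsp;**for** $t:=1$ **to** $130$ **do**
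&emsp;**begin** (move)
&emsp;&emsp;**if** $t\le65$ **then** $P_t:=\mathrm{SPLIT}(y,\delta,\alpha,\frac43\beta)$
&emsp;&emsp;**else** $P_t:=\mathrm{SPLIT}(y,\delta,\frac43\alpha,\beta)$;
&emsp;&emsp;$y:=y+\delta e_{P_t}$
&emsp;**end** (move);
&emsp;$P^*:=\mathrm{SPLIT}(y,d/2,\alpha,\beta)$;
&emsp;$(\alpha_i',\beta_i'):=(\frac23\alpha_i,2\beta_i)$ for $i\in P^*$;
&emsp;$(\alpha_i',\beta_i'):=(2\alpha_i,\frac23\beta_i)$ for $i\notin P^*$;
&emsp;$P':=\mathrm{SPLIT}(z,d,\alpha',\beta')$;
&emsp;$\sigma_i:=$ the number of $t$ with $i\in P_t$, for each $i$;
&emsp;**return** $\{i:\sigma_i\ge98\}\cup\{i\in P':\sigma_i\ge33\}$
**end.**

The *simple variant* of our method works on the full problem with $\mathrm{TEST}=\mathrm{CENTER}$. It computes $P=\mathrm{SPLIT}(0,d,e/N,e/N)$, where $d$ is a power of two with $(\nu+1)\log\Gamma\le d=O(n^2L)$. Then it applies Lemma 1 to $B(P)$, or to $\emptyset$ in the trivial case $h=0$.

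To remove $L$ we keep a list $g\in\mathbb Z^r$ of exponents, where

$$1\le r\le\nu r_0,\qquad\|g\|_\infty=O(n^2L).\tag{9}$$

A positive number $t$ is *spanned* by $g$ if $|\log t-\epsilon^Tg|\le2r_0$ for some $\epsilon\in\{-1,0,1\}^r$. The next lemma provides a positional number system for the logarithms of spanned numbers.

LEMMA 7. *Assume* (9). *With $n^{O(1)}$ operations on short numbers we can find $\kappa\le r+1$, positive rationals $\lambda_1,\dots,\lambda_\kappa$ with $\lambda_\kappa=1$, and positive integers $V_1,\dots,V_\kappa\le2^{n^{O(1)}}$ with the following properties. Here $\mathcal B_j=\{a\in\mathbb Z^\kappa:|a_l|\le jV_l\text{ for all }l\}$.*

(i) *For every spanned $t$ there is $a\in\mathcal B_1$ with $|\log t-\lambda^Ta|\le\frac12$.*

(ii) *$3N\sum_{i>l}V_i\lambda_i<\lambda_l$ for every $l$.*

(iii) *$\sum_lV_l\lambda_l\le2r\|g\|_\infty+2r_0+1$.*

PROOF. Put $\Omega=24Nr$, $\bar D=2^{r^2}\Omega^r$, and $G^*=6N(2r_0+1)\bar D$. Given $\tilde g\in\mathbb Q^r$, the polynomial-time algorithm of Lenstra, Lenstra, and Lovász [16, Proposition 1.39] finds an integer $D$ and a vector $\pi\in\mathbb Z^r$ with

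$$1\le D\le\bar D,\qquad\|D\tilde g-\pi\|_\infty\le1/\Omega.$$

Start with $g^1=g$, and write $G_l=\|g^l\|_\infty$. If $G_l\le G^*$, stop with

$$\kappa=l,\qquad\lambda_\kappa=1,\qquad V_\kappa=\lceil rG_\kappa\rceil+2r_0.$$

Otherwise round $g^l/G_l$ toward zero to multiples of $1/(\Omega\bar D)$, by bisection. The result has $n^{O(1)}$ bits. Apply the above algorithm to it, obtaining $D_l$ and $\pi^l$, and put

$$\lambda_l=G_l/D_l,\qquad V_l=rD_l,\qquad g^{l+1}=g^l-\lambda_l\pi^l.$$

Then $\|\pi^l\|_\infty\le D_l$ and $G_{l+1}\le2\lambda_l/\Omega\le G_l/2$. Each coordinate of $g^l$ that equals $0$ or $\pm G_l$ gives a zero coordinate of $g^{l+1}$. So the support shrinks, and $\kappa\le r+1$. The denominators of the $g^l$ and $\lambda_l$ divide $D_1\cdots D_{\kappa-1}$, so all numbers are short.

If $t$ is spanned by means of $\epsilon$, then $\log t$ differs from $\sum_{l<\kappa}(\epsilon^T\pi^l)\lambda_l$ by at most $V_\kappa$. Take $a_l=\epsilon^T\pi^l$ for $l<\kappa$, and let $a_\kappa$ be an integer nearest to the difference. This proves (i).

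Since $V_l\lambda_l=rG_l$ for $l<\kappa$, we have $\sum_{i\ge l}V_i\lambda_i\le2rG_l+2r_0+1$ for every $l$. The case $l=1$ is (iii). For $l<\kappa$ we obtain

$$3N\sum_{i>l}V_i\lambda_i\le\frac{12Nr}{\Omega}\lambda_l+3N(2r_0+1)<\lambda_l,$$

because $\lambda_l>G^*/\bar D$. This proves (ii). □

Put

$$R=1+3N\max_lV_l,\qquad\bar\lambda_l=R^{\kappa-l},$$

and let $\bar d$ be the least power of two that is at least $R^\kappa$. Then $\log\bar d=n^{O(1)}$. Property (ii) also holds for $\bar\lambda$. So for nonzero $a\in\mathcal B_{3N}$, both $\lambda^Ta$ and $\bar\lambda^Ta$ have the sign of the first nonzero coordinate of $a$. In particular,

$$\operatorname{sign}(\lambda^Ta)=\operatorname{sign}(\bar\lambda^Ta)\qquad(a\in\mathcal B_{3N}).\tag{10}$$

As $N\ge2$, both linear forms increase along the lexicographic order of $\mathcal B_3$.

We run SPLIT in the small number system $\bar\lambda$, and translate each of its scaling vectors $z$ into the true system $\lambda$. For $i\ne j$, let $a^{ij}$ be the lexicographically least $a\in\mathcal B_3$ with $\bar\lambda^Ta\ge z_i-z_j$, if there is one. Let $\hat z$ be the shortest-path solution of the difference constraints

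$$\hat z_i-\hat z_j\le\lambda^Ta^{ij}\qquad\text{whenever }a^{ij}\text{ exists}.\tag{11}$$

Lemma 10 shows that this system is solvable.

The procedure TRY takes a subproblem $(k,C)$ and the list $g$. It returns $C$ if $k=0$ or $\bar h=0$. Otherwise it returns $B(P)$, where

$$P=\mathrm{SPLIT}(0,\bar d,e/N,e/N),\qquad\mathrm{TEST}(z)=\mathrm{CENTER}(\hat z).$$

TRY *fails* if the returned set is not optimal for $(k,C)$. One linear system decides this.

**Algorithm**

**Input:** the integer data $Q,A,b,c$ of (QP).

**begin**
&emsp;$g:=(0)$;
&emsp;**while** TRY fails on $(\nu,\emptyset)$ **do**
&emsp;**begin** (round)
&emsp;&emsp;$\Pi:=(\nu,\emptyset)$;
&emsp;&emsp;**while** TRY fails on a child of $\Pi$ **do** $\Pi:=$ such a child;
&emsp;&emsp;from the sets returned for the two children of $\Pi$, pick a set $B$ that is optimal for $\Pi$;
&emsp;&emsp;append $\lfloor\log|t|\rfloor$ to $g$ for each nonzero coordinate $t$ of the vector (2)
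&emsp;**end** (round);
&emsp;apply Lemma 1 to the set returned for $(\nu,\emptyset)$
**end.**

TRY cannot fail when $k=0$, so $\Pi$ always has children. The set $B$ exists by Lemma 2.

## 5. Convergence Analysis of the Algorithm

We first bound the work of SPLIT and then prove its correctness. Let $\ell=O(\log N)$ be the least integer with $(4/3)^\ell>N^2$.

LEMMA 8. *For any subroutine* TEST, *the call $\mathrm{SPLIT}(0,2^j,e/N,e/N)$ invokes* TEST *at most*

$$131^\ell\binom{j+\ell}{\ell}\tag{12}$$

*times. The number of its other operations is $O(N)$ times* (12). *Every scaling vector that occurs lies in $\frac1{16}\mathbb Z^N$ and has maximum norm at most $10\cdot2^j$.*

PROOF. In each call the product $\alpha_i\beta_i$ is the same for all $i$. The call for $P^*$ preserves this product and halves $d$. The other $131$ calls multiply the product by $\frac43$ and do not increase $d$.

Let $S(j,\ell)$ be the largest number of leaves of the recursion tree when $d\le2^j$ and $\ell$ multiplications bring the product above $1$. Then $S(0,\ell)=S(j,0)=1$ and

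$$S(j,\ell)\le S(j-1,\ell)+131\,S(j,\ell-1).$$

This gives (12) by induction. There are fewer inner nodes than leaves, and each node takes $O(N)$ operations.

Along a chain of nested calls, the scaling vector changes only when $d$ is at least halved. It then changes by at most $130d/32<5d$ per coordinate, in multiples of $d/32$ with $d\ge2$. □

In the next lemma $\xi$ and $\eta$ may be any vectors in $(\mathbb R\cup\{-\infty\})^N$, each with a finite coordinate. We call TEST *valid* for $(\xi,\eta)$ if, for every $z$, the set $\mathrm{TEST}(z)$ contains $T(\xi-z,1)$ and misses $T(\eta+z,1)$.

LEMMA 9. *Let* TEST *be valid for $(\xi,\eta)$, and let $P$ be the result of any call $\mathrm{SPLIT}(z,d,\alpha,\beta)$ in the recursion of Lemma 8.*

(a) *If $\alpha(T(\xi-z,9d))\le1$, then $T(\xi-z,d)\subseteq P$.*

(b) *If $\beta(T(\eta+z,9d))\le1$, then $T(\eta+z,d)\cap P=\emptyset$.*

PROOF. We use induction over the recursion tree. Suppose first that $\alpha_i\beta_i>1$ for all $i$. In (a), each $i\in T(\xi-z,d)$ has $\alpha_i\le1$, so $i\in P$. In (b), each $i\in T(\eta+z,d)$ has $\beta_i\le1$, so $\alpha_i>1$ and $i\notin P$. If the call returns $\mathrm{TEST}(z)$, both claims follow from validity.

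Now consider an inner node. We prove (a). Put $T_0=T(\xi-z,9d)$, so that $\alpha(T_0)\le1$. A move changes each depth in $\xi-y$ by at most $\delta$. Since $130\delta\le9d/2$, at all times

$$T(\xi-y,9d/2)\subseteq T_0.\tag{13}$$

Call move $t$ *good* if $T(\xi-y,\delta)\subseteq P_t$, where $y$ is the vector before the move. By (13) and the induction hypothesis, the $65$ moves that pass on the masses $\alpha$ unchanged are good. No move increases $\max_i(\xi_i-y_i)$. A good move lowers this maximum by exactly $\delta$, and therefore increases no depth.

Let $i\in T(\xi-z,d)$, and suppose that $G$ moves are good. After the last move,

$$\max_j(\xi_j-z_j)-d-\delta\sigma_i\le\xi_i-y_i\le\max_j(\xi_j-z_j)-\delta G.$$

Hence

$$\sigma_i\ge G-32\ge33.\tag{14}$$

If all moves are good, then $\sigma_i\ge98$, and so $i\in P$.

Otherwise consider the last move that is not good, and let $F=T(\xi-y,9\delta)$ just before it. By (13), $F\subseteq T_0$. The call in this move used the masses $\frac43\alpha$, and conclusion (a) failed for it. By induction its hypothesis failed too, so $\alpha(F)>\frac34$.

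After this move the members of $F$ have depth at most $10\delta$, and the later moves increase no depth. Since $10\delta\le d/2$, the final $y$ satisfies $F\subseteq T(\xi-y,d/2)$. By (13) and the induction hypothesis, $F\subseteq P^*$. Therefore

$$\alpha'(T_0)\le\tfrac23\alpha(F)+2\alpha(T_0\setminus F)\le2-\tfrac43\alpha(F)<1.$$

The induction hypothesis for the last call gives $i\in P'$. Together with (14), this shows that $i\in P$.

For (b), observe that up to a multiple of $e$, move $t$ lowers $\eta+y$ by $\delta$ on the complement of $P_t$. The proof of (a) did not use the order of the two groups of $65$ moves. It therefore applies to $\eta+y$, the masses $\beta$, and the complements of $P_t$, $P^*$, and $P'$. For $i\in T(\eta+z,d)$ it gives $130-\sigma_i\ge33$, and in addition either $130-\sigma_i\ge98$ or $i\notin P'$. Thus $\sigma_i\le97$, and either $\sigma_i\le32$ or $i\notin P'$. In both cases $i\notin P$. □

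For $\alpha=\beta=e/N$ the hypotheses of (a) and (b) always hold. This yields our first bound.

THEOREM 1. *Let* (QP) *be convex, with integer data and $m\le n$. The simple variant finds an exact optimal solution, or concludes that none exists. For every $\varepsilon\in(0,1]$ it needs at most*

$$n^{O(\log(2/\varepsilon))}L^\varepsilon$$

*Newton iterations and operations, where the maps* (1) *count as operations and the implied constant is absolute. All numbers generated have length $n^{O(1)}L$.*

PROOF. By Lemma 6, CENTER is valid for $(\log\zeta,\log\zeta')$. By (2) and (3), all finite depths in these vectors are at most $d$. So $P$ separates by Lemma 9, and Lemma 1 applies.

Write $d=2^j$. The binomial theorem gives $\binom{j+\ell}{\ell}t^j(1-t)^\ell\le1$ for $0<t<1$. Take $t=2^{-\varepsilon}$, so that $1-t\ge\varepsilon/2$. Then (12) is at most $(262/\varepsilon)^\ell d^\varepsilon$. Since $\ell=O(\log n)$ and $d=O(n^2L)$, the remaining claims follow from Lemmas 6 and 8. □

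We turn to the full algorithm.

LEMMA 10. *Assume* (9). *Then* TRY *is well defined, and takes $n^{O(\log n)}$ Newton iterations and operations on short numbers. It does not fail if, for some positive multiple of $\zeta$, all nonzero coordinates are spanned by $g$.*

PROOF. The set $\mathcal B_3$ has $2^{n^{O(1)}}$ elements, so each $a^{ij}$ is found by bisection in $n^{O(1)}$ operations. Consider a simple cycle in the system (11), and let $a\in\mathcal B_{3N}$ be the sum of the vectors $a^{ij}$ along it. The differences $z_i-z_j$ sum to zero, so $\bar\lambda^Ta\ge0$. By (10), $\lambda^Ta\ge0$.

Thus there is no negative cycle, and the Bellman–Ford algorithm solves (11) in $O(N^3)$ operations. By Lemma 7(iii), its solution satisfies

$$\|\hat z\|_\infty\le3N\sum_lV_l\lambda_l\le n^{O(1)}L.$$

For $j=\log\bar d=n^{O(1)}$, the bound (12) is at most $(131(j+1))^\ell=n^{O(\log n)}$. Lemmas 6–8 now give the first statement.

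For the second statement, replace $\zeta$ and $\zeta'$ by the given multiple, which changes no depth. By Lemma 7(i), each finite $\xi_i$ is within $\frac12$ of $\lambda^Ta^i$ for some $a^i\in\mathcal B_1$. Put $\bar\xi_i=\bar\lambda^Ta^i$ for these $i$, and $\bar\xi_i=-\infty$ otherwise. Define $\bar\eta$ from $\eta$ in the same way. We claim that TEST is valid for $(\bar\xi,\bar\eta)$.

Let $i\in T(\bar\xi-z,1)$, and let $j\ne i$ have $\xi_j$ finite. The vector

$$a=a^i-a^j+(0,\dots,0,1)^T$$

lies in $\mathcal B_3$ and satisfies $\bar\lambda^Ta\ge z_i-z_j$. So $a^{ij}$ exists and is lexicographically at most $a$. Consequently

$$\hat z_i-\hat z_j\le\lambda^Ta^{ij}\le\lambda^Ta\le\xi_i-\xi_j+2.$$

Hence $i\in T(\xi-\hat z,2)$, and $i\in\mathrm{CENTER}(\hat z)$ by (7).

If instead $i\in T(\bar\eta+z,1)$, then $z_j-z_i\le\bar\eta_i-\bar\eta_j+1$ whenever $\eta_j$ is finite. The same argument with $a^{ji}$ gives $\hat z_j-\hat z_i\le\eta_i-\eta_j+2$. Hence $i\in T(\eta+\hat z,2)$, and $i\notin\mathrm{CENTER}(\hat z)$. This proves the claim.

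The finite coordinates of $\bar\xi$ and $\bar\eta$ have absolute value at most $R^\kappa/(3N)$, so all finite depths are at most $\bar d$. By Lemma 9, $P$ separates, and $B(P)$ is optimal for the subproblem. □

THEOREM 2. *Let* (QP) *be convex, with integer data and $m\le n$. The algorithm finds an exact optimal solution, or concludes that none exists, after*

$$n^{O(\log n)}$$

*Newton iterations. If the maps* (1) *count as operations, the total number of operations is also $n^{O(\log n)}$. All numbers generated have length $n^{O(1)}L$.*

PROOF. A round appends at most $\nu$ entries to $g$. By (3), condition (9) therefore holds in all calls of TRY made before $r_0$ rounds have been completed.

Consider one of these rounds. It ends with a subproblem $\Pi$ on which TRY failed, and a set $B$ that is optimal for $\Pi$. The vector $\det(M_{BB})\zeta$, where $\zeta$ solves $\Pi$, is a subvector of (2). By Lemma 10, one of its nonzero coordinates is not spanned by the list used in this round. That coordinate is the absolute value of a minor of $(M\ \ h)$, and its rounded logarithm is appended to the list.

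Suppose that $r_0$ rounds are completed, and let $t_i$ be such a coordinate for round $i$. Lemma 3 gives a nonzero $\epsilon\in\{-1,0,1\}^{r_0}$ with $|\sum_l\epsilon_l\log t_l|\le r_0$. Let $i$ be the last index with $\epsilon_i\ne0$. Changing the sign of $\epsilon$ if necessary, we may assume $\epsilon_i=-1$. Then

$$\Big|\log t_i-\sum_{l<i}\epsilon_l\lfloor\log t_l\rfloor\Big|\le2r_0.$$

The numbers $\lfloor\log t_l\rfloor$ with $l<i$ occupy distinct positions in the list used in round $i$. So $t_i$ is spanned by that list, a contradiction.

Hence there are fewer than $r_0$ rounds. Each calls TRY at most $2\nu+1$ times, which makes $O(n^3\log n)$ calls in all. The last call returns an optimal set for the full problem. Lemmas 1 and 10 complete the proof. □

In summary:

- The simple variant needs $n^{O(1)}\sqrt L$ iterations (take $\varepsilon=\frac12$), and also $n^{O(\log\log L)}$ iterations (take $\varepsilon=1/\log L$).
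- The full algorithm needs $n^{O(\log n)}$ iterations, for all $L$.

## 6. Concluding Remarks

*6.1. Comparison with the Results of Anstreicher, den Hertog, Roos, and Terlaky.* The better of the two bounds in [6] is $O(\sqrt nL)$. Theorem 1 is smaller once $L$ exceeds a fixed power of $n$, and Theorem 2 does not grow with $L$ at all. We also need neither a bounded feasible set nor a starting point. The exponents in our bounds are large, however, and we make no claim of practical efficiency. For short inputs the method of [6] has the better guarantee.

*6.2. Results for the LP Case.* For $Q=0$, Theorem 2 gives a deterministic LP algorithm with a quasi-polynomial number of operations. This is consistent with the exponential lower bounds in [3] and [5]. Those concern trajectories in a neighborhood of one central path, whereas each call of CENTER starts afresh with a differently scaled barrier.

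*6.3. Results for LCP.* The proofs use only that $M_0$ is positive semidefinite and that $M_0$ and $h$ are integral. Both theorems therefore hold for every monotone linear complementarity problem of order $n$ with integer data.

*6.4. The Model of Computation.* The maps (1) amount to reading the length of a number and shifting it. They are not operations of the purely algebraic model in which Smale [23] asked for a polynomial LP algorithm. We have not shown that they can be avoided, nor that $n^{O(\log n)}$ can be replaced by a polynomial. Since all numbers are short, fast integer arithmetic turns Theorem 2 into a bound of $n^{O(\log n)}L(\log L)^{O(1)}$ bit operations.

## References

[1] Ai, W., and Zhang, S. (2005), An $O(\sqrt nL)$ Iteration Primal-Dual Path-Following Method, Based on Wide Neighborhoods and Large Updates, for Monotone LCP, *SIAM Journal on Optimization*, **16**, 400–417.

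[2] Allamigeon, X., Benchimol, P., Gaubert, S., and Joswig, M. (2014), Combinatorial Simplex Algorithms Can Solve Mean Payoff Games, *SIAM Journal on Optimization*, **24**, 2096–2117.

[3] Allamigeon, X., Benchimol, P., Gaubert, S., and Joswig, M. (2018), Log-Barrier Interior Point Methods Are Not Strongly Polynomial, *SIAM Journal on Applied Algebra and Geometry*, **2**, 140–178.

[4] Allamigeon, X., Dadush, D., Loho, G., Natura, B., and Végh, L. A. (2022), Interior Point Methods Are Not Worse than Simplex, arXiv:2206.08810.

[5] Allamigeon, X., Gaubert, S., and Vandame, N. (2022), No Self-Concordant Barrier Interior Point Method Is Strongly Polynomial, arXiv:2201.02186.

[6] Anstreicher, K. M., den Hertog, D., Roos, C., and Terlaky, T. (1993), A Long-Step Barrier Method for Convex Quadratic Programming, *Algorithmica*, **10**, 365–382.

[7] Chubanov, S. (2015), A Polynomial Projection Algorithm for Linear Feasibility Problems, *Mathematical Programming*, **153**, 687–713.

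[8] Cottle, R. W., Pang, J.-S., and Stone, R. E. (1992), *The Linear Complementarity Problem*, Academic Press, Boston, MA.

[9] Frank, A., and Tardos, É. (1987), An Application of Simultaneous Diophantine Approximation in Combinatorial Optimization, *Combinatorica*, **7**, 49–65.

[10] Freund, R. M. (1991), Theoretical Efficiency of a Shifted-Barrier-Function Algorithm for Linear Programming, *Linear Algebra and Its Applications*, **152**, 19–41.

[11] Gärtner, B. (1995), A Subexponential Algorithm for Abstract Optimization Problems, *SIAM Journal on Computing*, **24**, 1018–1035.

[12] Granot, F., and Skorin-Kapov, J. (1990), Towards a Strongly Polynomial Algorithm for Strictly Convex Quadratic Programs: An Extension of Tardos' Algorithm, *Mathematical Programming*, **46**, 225–236.

[13] Jiang, S., Kyng, R., and Zöcklein, G. (2026), Solving Linear Programs in Truly Matrix Multiplication Time, arXiv:2612.24403.

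[14] Kalai, G. (1992), A Subexponential Randomized Simplex Algorithm, *Proceedings of the 24th Annual ACM Symposium on Theory of Computing*, pp. 475–482.

[15] Lee, Y. T., and Sidford, A. (2019), Solving Linear Programs with Sqrt(rank) Linear System Solves, arXiv:1910.08033.

[16] Lenstra, A. K., Lenstra, H. W., Jr., and Lovász, L. (1982), Factoring Polynomials with Rational Coefficients, *Mathematische Annalen*, **261**, 515–534.

[17] Ma, H., Végh, L. A., and Vladu, A. (2026), Newton Steps Are Faster for Linear Complementarity Problems, arXiv:2611.07815.

[18] Matoušek, J., Sharir, M., and Welzl, E. (1996), A Subexponential Bound for Linear Programming, *Algorithmica*, **16**, 498–516.

[19] Nesterov, Y. (2004), *Introductory Lectures on Convex Optimization*, Kluwer, Boston, MA.

[20] Parys, P. (2019), Parity Games: Zielonka's Algorithm in Quasi-Polynomial Time, *Proceedings of the 44th International Symposium on Mathematical Foundations of Computer Science*, Article 10.

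[21] Peng, J., Roos, C., and Terlaky, T. (2002), Self-Regular Functions and New Search Directions for Linear and Semidefinite Optimization, *Mathematical Programming*, **93**, 129–171.

[22] Radzik, T. (1992), Newton's Method for Fractional Combinatorial Optimization, *Proceedings of the 33rd Annual IEEE Symposium on Foundations of Computer Science*, pp. 659–669.

[23] Smale, S. (1998), Mathematical Problems for the Next Century, *The Mathematical Intelligencer*, **20**(2), 7–15.

[24] Stickney, A., and Watson, L. (1978), Digraph Models of Bard-Type Algorithms for the Linear Complementarity Problem, *Mathematics of Operations Research*, **3**, 322–333.

[25] Tardos, É. (1986), A Strongly Polynomial Algorithm to Solve Combinatorial Linear Programs, *Operations Research*, **34**, 250–256.

[26] Vavasis, S. A., and Ye, Y. (1996), A Primal-Dual Interior Point Method Whose Running Time Depends Only on the Constraint Matrix, *Mathematical Programming*, **74**, 79–120.

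[27] Vladu, A. (2025), Breaking the Barrier of Self-Concordant Barriers: Faster Interior Point Methods for M-Matrices, arXiv:2504.20619.
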